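\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\M}{M}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Est}{\textsc{RobustEstimator}}

\title{Linear Pareto Set Identification under a $p$-th Moment Bound:\\ $h^{p/(2p-2)}$ Gaps Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Pareto Set Identification (PSI) with $K$ arms whose $d$-dimensional means are linear in known features of dimension $h$. For sub-Gaussian noise, Kone, Kaufmann and Richert (2025) bounded the cost of this task in terms of the $h$ smallest gaps, each carrying a factor $\log K$. We assume only a bounded moment of order $p\in(1,2]$ and set $q=p/(p-1)$. We show that the cost is then governed by the $h^{q/2}$ smallest gaps, with a fixed budget as well as with a fixed confidence. All other arms enter through one additive term that involves neither $d$ nor the error probability $\delta$. For $p=2$, this extends the earlier guarantees to finite variance and removes $\log K$ from the $h$ smallest gaps. For large $h$ and $\delta\le1/h$, we determine the minimax sample complexity of every gap profile below the noise level, up to constants that depend only on $p$. In particular, in this regime the linear structure brings no worst-case gain until $K$ exceeds $h^{q/2}$.
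\end{abstract}

\section{INTRODUCTION}

In a pure exploration problem, a learner samples $K$ unknown distributions, called arms, in order to answer a question about their means. When each sample reports $d$ criteria, a natural question is which arms are not dominated by any other. This is Pareto Set Identification (PSI).

With many arms, the task is affordable only if they share information. Kone et al.\ (2025) studied the model in which the mean vectors depend linearly on features in $\bR^h$. The cost of their algorithm GEGE involves only the $h$ smallest of the $K$ sub-optimality gaps. Their theorems have two limitations. First, the noise must be sub-Gaussian, which is doubtful for criteria such as running times or financial losses. Second, each of the $h$ hardest arms pays for a union bound over all $K$ arms, and the authors ask whether this can be avoided.

We address both points. The ``$h$ gaps'' law turns out to hold as soon as the variance is finite, and to fail under any weaker moment bound. With a moment of order $p$, the right number of gaps is $h^{p/(2p-2)}$. This is $h^{3/2}$ for $p=3/2$ and $h^2$ for $p=4/3$.

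\paragraph{Related work}
For one objective and sub-Gaussian noise, bounds in terms of the $h$ smallest gaps are due to Tao et al.\ (2018) with a fixed confidence. Yang and Tan (2022) obtained them with a fixed budget, building on Sequential Halving (Karnin et al., 2013). Katz-Samuels et al.\ (2020) replace union bounds by Gaussian widths; see also Maiti et al.\ (2026). A fixed budget can cost an extra logarithmic factor (Carpentier and Locatelli, 2016), and a general reduction shows that it costs only logarithmic factors (Balagopalan et al., 2026).

The PSI gaps come from Auer et al.\ (2016). Kone et al.\ (2023, 2024) used them in the unstructured model. In the linear model, GEGE improves on the bounds of Zuluaga et al.\ (2016) and Kim et al.\ (2023), and Li et al.\ (2026) include it in a more general elimination scheme. Kone, Jourdan and Kaufmann (2025) attain the instance-optimal constant for Gaussian noise as $\delta\to0$. That asymptotic guarantee is not comparable with ours.

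Heavy-tailed bandits were introduced by Bubeck et al.\ (2013). In the linear case with one objective, Shao et al.\ (2018) and Xue et al.\ (2020) bound the regret using medians of means, and Camilleri et al.\ (2021) combine optimal designs with robust estimators under finite variance. The closest work on this side is by Tajdini et al.\ (2025). Up to logarithmic factors, they place the minimax regret between $(h\log K)^{1/q}T^{1/p}$ and $\sqrt h(\log K)^{1/q}T^{1/p}$. Their upper bound corresponds to estimating all means to accuracy $\eps$ from about $h^{q/2}\eps^{-q}\log K$ samples, so this estimation rate is not ours. Their lower bound corresponds to $h$ in place of $h^{q/2}$. We know of no earlier result on linear PSI under moment assumptions.

\paragraph{Contributions}
We introduce Robust Gap Freezing (RGF) and bound its error probability and its sample complexity (Theorems~\ref{thm:fb} and~\ref{thm:fc}). At $p=2$, and for gaps below the noise level, these results strengthen Theorems~1 and~3 of Kone et al.\ (2025) in both hypothesis and conclusion, up to numerical constants. We then prove lower bounds that match in the gaps, $h$, $K$, $d$ and $\delta$ simultaneously (Theorems~\ref{thm:lbfb} and~\ref{thm:lb}). The upper bounds rest on a stability property: if each mean is known to within a fraction of its own gap, then so is each gap.

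\section{SETTING}

Let $K\ge h\ge2$ and $d\ge1$. Arm $i\in[K]$ has a known feature $x_i\in\bR^h$ and mean $\mu_i=\Theta^\top x_i$, where $\Theta\in\bR^{h\times d}$ is unknown and arbitrary. Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\ne\mu_i$. The Pareto set $S^\star$ consists of the arms that no arm dominates.

At time $t$ the learner pulls an arm $a_t$ and sees $y_t=\mu_{a_t}+\eta_t$. Let $\mathcal F_t$ be generated by the learner's randomization and $y_1,\dots,y_{t-1}$. For known $p\in(1,2]$ and $\sigma>0$, we assume that
\begin{equation}\label{eq:noise}
\bE[\eta_t\mid\mathcal F_t]=0,\qquad \bE\big[|\eta_t(c)|^p\mid\mathcal F_t\big]\le\sigma^p\quad\text{for all }c\in[d].
\end{equation}
An \emph{instance} consists of the features, $\Theta$ and the noise. It is \emph{stationary} if the conditional law of $y_t$ depends only on $a_t$, which is the usual model with one distribution per arm. The i.i.d.\ $\sigma$-sub-Gaussian noise of Kone et al.\ (2025) is stationary and satisfies \eqref{eq:noise} with $p=2$.

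With a fixed budget, the learner must guess $S^\star$ after at most $T$ pulls. With a fixed confidence, it chooses when to stop and must be right with probability at least $1-\delta$.

\paragraph{Notation}
We write $\wedge$ and $\vee$ for minimum and maximum, and $a_+=a\vee0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$. Throughout,
\[
q:=\frac p{p-1},\qquad m:=K\wedge\lceil h^{q/2}\rceil,\qquad \ell(n):=h\wedge\log n .
\]
Thus $m\ge h$, with equality when $p=2$.

\subsection{Complexity Measures}

Let $\M(i,j):=\max_c[\mu_i(c)-\mu_j(c)]$ and $\Delta_i^\star:=\max_{j\in[K]}[-\M(i,j)]\ge0$. We use the same gaps as Kone et al.\ (2025):
\[
\Delta_i:=\begin{cases}\Delta_i^\star&\text{if }i\notin S^\star,\\
\min_{j\ne i}\big[\M(i,j)\wedge(\M(j,i)_++\Delta_j^\star)\big]&\text{if }i\in S^\star.\end{cases}
\]
We assume that they are positive and sort them as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. With $u_i:=(1\vee\sigma/\Delta_{(i)})^q$, define
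\begin{equation}\label{eq:H}
H_1:=\sum_{i\le m}u_i,\qquad H_2:=\max_{i\le m}i\,u_i,\qquad G:=m\max_{m<i\le K}u_i\,\ell(i),
\end{equation}
where $G=0$ if $K=m$. The term $G$ is the cost of locating the $m$ hardest arms. It satisfies
\begin{equation}\label{eq:G}
G\le m\,u_m\,\ell(K)\le H_2\,\ell(K)\le H_1\,\ell(K).
\end{equation}
If $p=2$ and $\Delta_{(h)}\le\sigma$, then $H_1$ and $H_2$ are $\sigma^2$ times the quantities $H_{1,\mathrm{lin}}$ and $H_{2,\mathrm{lin}}$ of Kone et al.\ (2025).

\subsection{Designs and Robust Estimation}

Under \eqref{eq:noise}, the error of a linear estimator is controlled by the $\ell_p$ norm of its coefficients. The next lemma provides a suitable design. It follows from the existence of small volumetric spanners (Hazan and Karnin, 2016).

\begin{lemma}\label{lem:design}
For each set $A$ of $n$ arms there is a list $a_1,\dots,a_b\in A$ with $b\le2(n\wedge m)$ such that every $i\in A$ admits a representation $x_i=\sum_{t\le b}\alpha_i(t)x_{a_t}$ with $b\|\alpha_i\|_p^q\le2^{q/2}(n\wedge m)$.
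\end{lemma}

One \emph{pass} through this list gives the unbiased estimate $\sum_t\alpha_i(t)y_t$ of $\mu_i$. Call $A'\subset A$ \emph{norming} if $\max_{i\in A}|x_i^\top\theta|\le2\max_{i\in A'}|x_i^\top\theta|$ for all $\theta$. A norming set with at most $5^h$ elements always exists (Appendix~\ref{app:conc}). Algorithm~\ref{alg:est} computes medians of means at all dyadic confidence levels from the same data. It merges them by intersecting intervals, as in Devroye et al.\ (2016). Its minimum-distance fit is of the kind used by Camilleri et al.\ (2021).

\begin{algorithm}[ht]
\caption{\Est$(A,N)$}\label{alg:est}
Let $n=|A|$. Make $\lfloor N/b\rfloor$ passes through the list of Lemma~\ref{lem:design} (return zeros if $N<b$)\;
\For{$L=1,2,4,\dots$ with $L\le N/b$, and $c\in[d]$}{
Form $L$ consecutive blocks of $\lfloor N/(bL)\rfloor$ passes\;
For $i\in A$, let $z_i$ be a median of the $L$ block averages that estimate $\mu_i(c)$\;
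If $L\ge4h$, let $\theta$ minimize $\max_{i\in A'}|x_i^\top\theta-z_i|$ for a fixed norming set $A'$ with $|A'|\le5^h$, and replace every $z_i$ by $x_i^\top\theta$\;
Set $I_L(i,c)=[z_i-4r_L,z_i+4r_L]$, where $r_L=64^{1/p}\sqrt2\,\sigma\,(2L(n\wedge m)/N)^{1/q}$\;
}
\Return as $\wh\mu_i(c)$ the midpoint of $\bigcap_{L'\ge L}I_{L'}(i,c)$, for the least $L$ that makes this set nonempty\;
\end{algorithm}

\begin{lemma}\label{lem:conc}
Let $\delta\in(0,1)$ and let $i_1,\dots,i_n$ be any ordering of $A$ that is determined before the call. Put
\[
\beta(k):=2^{10}\sigma\left(\frac{(n\wedge m)\,(\ell(k)+\log(2d/\delta))}{N}\right)^{1/q}.
\]
If $\beta(n)\le\sigma$, then with probability at least $1-\delta$ given the past, the output of \Est$(A,N)$ satisfies $\|\wh\mu_{i_k}-\mu_{i_k}\|_\infty\le\beta(k)$ for all $k\le n$.
\end{lemma}

The estimator uses neither $\delta$ nor the ordering. In the analysis we may therefore order the arms by difficulty, so that the hardest arms get the smallest radii.

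\section{ROBUST ALGORITHMS FOR LINEAR PSI}

RGF keeps a current estimate $\wh\mu_i$ for each of the $K$ arms. In round $r$ it refreshes the estimates of a set $A_r$ of active arms. An arm that leaves the active set is \emph{frozen}: it keeps its last estimate and still takes part in all comparisons. The output is the Pareto set of the $K$ final estimates.

\subsection{Gap Estimation}

We work with a symmetric version of the gaps:
\begin{equation}\label{eq:gamma}
\rho(i,j):=\Delta_i^\star\vee\Delta_j^\star\vee\big(\M(i,j)\wedge\M(j,i)\big),\qquad\gamma_i:=\min_{j\ne i}\rho(i,j).
\end{equation}
A hat denotes the same quantity computed from all $K$ current estimates. The sorted values are $\gamma_{(k)}$ and $\wh\gamma_{(k)}$. Since $\rho$ is symmetric, $\gamma_{(1)}=\gamma_{(2)}$. Lemma~\ref{lem:gaps} below shows that $\Delta_i/2\le\gamma_i\le\Delta_i$.

\subsection{Fixed-budget algorithm}

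Algorithm~\ref{alg:fb} follows the halving schedule of GEGE with $m$ in place of $h$, and gives half of the budget to the first round.

\begin{algorithm}[ht]
\caption{RGF: Robust Gap Freezing [fixed-budget]}\label{alg:fb}
Set $R=\lceil\log_2m\rceil$, $A_1=[K]$, $N_1=T/2$, and $N_r=T/(2R)$ for $r\ge2$\;
\For{$r=1,\dots,R$}{
Refresh $(\wh\mu_i)_{i\in A_r}$ with \Est$(A_r,N_r)$\;
Let $A_{r+1}$ consist of the $2^{R-r}$ arms of $A_r$ with the smallest $\wh\gamma_i$, with ties broken arbitrarily\;
}
\Return the Pareto set of $\wh\mu_1,\dots,\wh\mu_K$\;
\end{algorithm}

\begin{theorem}\label{thm:fb}
Let $C=20\cdot2^{15q}$. Under \eqref{eq:noise}, Algorithm~\ref{alg:fb} errs with probability at most
\[
md\,\exp\left(-\frac{T/C-G}{H_2\lceil\log_2m\rceil}\right).
\]
\end{theorem}

For comparison, take $p=2$ and $\Delta_{(h)}\le\sigma$. Theorem~1 of Kone et al.\ (2025) guarantees error $\delta$ for sub-Gaussian noise with a budget of order $H_2\log h\,\log(Kd/\delta)$. Here finite variance is enough, and the budget is of order
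\[
H_2\log h\,\log(hd/\delta)+G,\qquad G\le H_2\,(h\wedge\log K).
\]
The price is a larger numerical constant and the knowledge of $\sigma$, which fixed-budget GEGE does not need. The lower bound of Kone et al.\ (2025) leaves open the role of $\log h$, $K$ and $d$. Under \eqref{eq:noise} we settle all three.

\begin{theorem}\label{thm:lbfb}
There is $h_0=h_0(p)$ such that the following holds for $K\ge h\ge h_0$, $d\ge1$, $\delta\le1/h$ and $H\ge32^qm$. The least budget $T^\star$ with which some algorithm has error at most $\delta$ on all instances with $H_2\le H$ satisfies
\[
T^\star\asymp H\big(\log m\,\log(d/\delta)+\ell(K)\big).
\]
If $\log K\le\sqrt h$, the same holds when only stationary instances are considered.
\end{theorem}

Algorithm~\ref{alg:fb} attains this rate without knowing $H$ or $\delta$.

\subsection{Fixed-confidence algorithm}

The radii in Lemma~\ref{lem:conc} depend on the ranks of the arms, which are unknown. Algorithm~\ref{alg:fc} therefore keeps all arms active until a test on the sorted empirical gaps certifies that all but $m$ of them are estimated well enough.

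\begin{algorithm}[ht]
\caption{RGF: Robust Gap Freezing [fixed-confidence]}\label{alg:fc}
Set $A_1=[K]$ and $r=1$\;
\While{$A_r\ne\emptyset$}{
Set $n_r=|A_r|$, $t_r(k)=\ell(k)+\log(4dr^2/\delta)$ and $\beta_r(k)=\sigma2^{-r}(t_r(k)/t_r(n_r))^{1/q}$\;
Refresh $(\wh\mu_i)_{i\in A_r}$ with \Est$(A_r,N_r)$, where $N_r=2^{q(r+10)}(n_r\wedge m)\,t_r(n_r)$\;
\eIf{$n_r\le m$, or $\wh\gamma_{(k)}>10\beta_r(k)$ for all $k>m$}{
$A_{r+1}=\{i\in A_r:\wh\gamma_i\le10\beta_r(n_r\wedge m)\}$\;}{$A_{r+1}=A_r$\;}
$r\gets r+1$\;
}
\Return the Pareto set of $\wh\mu_1,\dots,\wh\mu_K$\;
\end{algorithm}

\begin{theorem}\label{thm:fc}
Under \eqref{eq:noise}, with probability at least $1-\delta$, Algorithm~\ref{alg:fc} returns $S^\star$ after at most $5+\lceil\log_2(1\vee\sigma/\Delta_{(1)})\rceil$ rounds, and its number of pulls $\tau$ satisfies
\[
\tau\lesssim\sum_{i=1}^mu_i\log\left(\frac{2\,i\,d}\delta\log(eu_i)\right)+G .
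\]
\end{theorem}

Table~\ref{tab} compares this with earlier bounds. Take $p=2$, $\sigma=1$ and gaps at most $1$. By \eqref{eq:G} and $\Delta_{(2)}\le2\Delta_{(1)}$, our bound is never larger than that of GEGE by more than a constant factor. It can be smaller by an unbounded factor. For example, if $\Delta_{(i)}^2\ge\Delta_{(h)}^2\,\ell(i)/\log h$ for all $i>h$, then $G\le H_1\log h$ and $K$ disappears from the bound.

\begin{table}[ht]
\centering\small
\caption{Fixed-confidence bounds for $\sigma=1$ and gaps at most $1$, without constants or iterated logarithms.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
Algorithm&Noise&Number of pulls\\\hline\hline
Kone et al.\ (2023)&sub-Gaussian&$\sum_{i\le K}\Delta_{(i)}^{-2}\log\frac{Kd}\delta$\\\hline
GEGE (Kone et al., 2025)&sub-Gaussian&$\sum_{i\le h}\Delta_{(i)}^{-2}\log\frac{Kd}\delta$\\\hline
RGF&finite variance&$\sum_{i\le h}\Delta_{(i)}^{-2}\log\frac{id}\delta+h\max_{i>h}\Delta_{(i)}^{-2}\ell(i)$\\\hline
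RGF&$p$-th moment&$\sum_{i\le m}\Delta_{(i)}^{-q}\log\frac{id}\delta+m\max_{i>m}\Delta_{(i)}^{-q}\ell(i)$\\\hline
\end{tabular}
\end{table}

A \emph{profile} is a sequence $0<g_1=g_2\le\dots\le g_K\le\sigma/32$. Let $\mathcal C(g)$ be the class of instances with $\Delta_{(i)}\ge g_i$ for all $i$. Define $H_1(g)$ and $G(g)$ by \eqref{eq:H} with $u_i=(\sigma/g_i)^q$. Let $N^\star(g,\delta)$ be the least $N$ for which some algorithm, on every instance of $\mathcal C(g)$, returns $S^\star$ within $N$ pulls with probability at least $1-\delta$. The algorithm may know $g$ and $\delta$, so a lower bound on $N^\star$ applies to both settings.

\begin{theorem}\label{thm:lb}
For $K\ge h\ge h_0(p)$, $d\ge1$, $\delta\le1/h$ and every profile $g$,
\[
N^\star(g,\delta)\asymp H_1(g)\log(d/\delta)+G(g).
\]
Stationary instances suffice for the lower bound $H_1(g)\log(d/\delta)$. If $\log K\le\sqrt h$, they suffice for both terms.
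\end{theorem}

So Theorem~\ref{thm:fc} is optimal in this regime, except possibly for its iterated logarithm. For $K\le h^{q/2}$ the complexity is $\sum_{i\le K}(\sigma/g_i)^q\log(d/\delta)$, and our algorithms do not use the features at all.

\begin{remark}
For $p<2$, the lower bound needs noise whose law varies with the arm. Suppose instead that the $\eta_t$ are i.i.d.\ with $\bE|\eta_t(c)|\le\sigma$. Pull arms $i$ and $1$ five times each and take the coordinatewise median of the five differences, in the spirit of Zhong et al.\ (2021). Each coordinate is symmetric about that of $\mu_i-\mu_1$. It deviates by more than $y$ with probability at most $10(2\sigma/y)^3$, so its variance is at most $(8\sigma)^2$. Translating all means changes neither the gaps nor $S^\star$. Hence, in the i.i.d.\ model of Kone et al.\ (2025), our bounds for $p=2$ hold up to constants under a first moment alone.
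\end{remark}

\section{UNIFIED ANALYSIS OF RGF}

The analysis of GEGE must ensure that an arm is not removed before the arms it dominates. Freezing avoids this issue, but it compares estimates of very different accuracies. Such comparisons are safe because of inequality \eqref{eq:key} below: if $\gamma_j$ is much larger than $\gamma_i$, then arm $j$ is far from dominating arm $i$.

\begin{lemma}\label{lem:gaps}
For all $i\neq j$, we have $\Delta_i/2\le\gamma_i\le\Delta_i$ and
\begin{equation}\label{eq:key}
\Delta_i^\star\le\gamma_i,\qquad\gamma_i\vee\gamma_j\le\rho(i,j)\le\Delta_i^\star+\M(i,j)_+ .
\end{equation}
\end{lemma}

Write $e_i:=\|\wh\mu_i-\mu_i\|_\infty$. For $\eps\ge0$, call the estimates \emph{$\eps$-accurate} if $e_i\le(\gamma_i\vee\eps)/8$ for all $i\in[K]$. Call arm $i$ \emph{settled} if $e_i\le\gamma_i/8$.

\begin{proposition}\label{prop:stab}
If the estimates are $\eps$-accurate, then $|\wh\gamma_i-\gamma_i|\le(\gamma_i\vee\eps)/4$ for all $i$. In particular:
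\begin{enumerate}
\item[(a)] if $\wh\gamma_i>5\eps/4$, then $\gamma_i>\eps$ and arm $i$ is settled;
\item[(b)] if $\wh\gamma_i\le5\eps/4$, then $\gamma_i\le5\eps/3$.
\end{enumerate}
If all arms are settled, then the Pareto set of the estimates is $S^\star$.
\end{proposition}

Both upper bounds follow by showing, round after round, that only settled arms are frozen.

The lower bounds rely on the fact that noise satisfying \eqref{eq:noise} can hide a shift $z$ of a mean, except with probability of order $|z/\sigma|^q$ per pull. Take nearly orthogonal features. Raising one arm by $z$ then moves a typical other arm by $z/\sqrt h$. A pull of another arm is thus worth only $h^{-q/2}$ pulls of the arm itself, and up to $h^{q/2}$ arms behave as if they were unrelated.

\section{CONCLUSION AND FINAL REMARKS}

Under a $p$-th moment bound, the worst-case cost of linear PSI is set by the $h^{q/2}$ smallest gaps and one search term. Finite variance is the weakest such bound under which $h$ gaps suffice.

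Some questions remain. For $1/h<\delta\le1/4$, our bounds on $N^\star$ may differ by a factor $\log h$. For stationary instances with $\log K>\sqrt h$, we prove the lower bound only with $\sqrt h\wedge\log i$ in place of $\ell(i)$. Our lower bounds concern the worst features and the whole class \eqref{eq:noise}, so particular features or Gaussian noise may be easier. Finally, we have optimized neither the constants nor the running time.

\appendix

\section{OUTLINE}
Appendix~\ref{app:stab} proves Lemma~\ref{lem:gaps} and Proposition~\ref{prop:stab}. Appendices~\ref{app:fb} and~\ref{app:fc} prove Theorems~\ref{thm:fb} and~\ref{thm:fc}. Appendix~\ref{app:conc} proves Lemmas~\ref{lem:design} and~\ref{lem:conc}, and Appendix~\ref{app:lb} proves Theorems~\ref{thm:lbfb} and~\ref{thm:lb}.

\section{PROOF OF PROPOSITION~\ref{prop:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
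From $\M(i,k)\le\M(i,j)+\M(j,k)$ we get $-\M(j,k)\le\M(i,j)+\Delta_i^\star$ for all $k$. Hence
\begin{equation}\label{eq:tri}
\Delta_j^\star\le\Delta_i^\star+\M(i,j).
\end{equation}
This gives the last inequality in \eqref{eq:key}. The other two follow from \eqref{eq:gamma}.

If $i\notin S^\star$, then $\Delta_i^\star=\Delta_i>0$. Choose $i^\star\ne i$ with $\M(i,i^\star)=-\Delta_i^\star$. By \eqref{eq:key},
\begin{equation}\label{eq:star}
\gamma_{i^\star}\le\Delta_i^\star=\gamma_i .
\end{equation}
If $i\in S^\star$, then $\Delta_i^\star=0$, and \eqref{eq:tri} gives $\Delta_j^\star\le\M(i,j)$. Therefore $\rho(i,j)=\M(i,j)\wedge(\M(j,i)_+\vee\Delta_j^\star)$. The maximum of two nonnegative numbers lies between half their sum and their sum, so $\Delta_i/2\le\gamma_i\le\Delta_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $b_i=(\gamma_i\vee\eps)/8$, so that $|\wh\M(i,j)-\M(i,j)|\le b_i+b_j$. We first show that
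\begin{equation}\label{eq:sdev}
|\wh\Delta_i^\star-\Delta_i^\star|\le2b_i .
\end{equation}
The lower estimate is trivial if $\Delta_i^\star=0$. Otherwise $b_{i^\star}\le b_i$ by \eqref{eq:star}, so $\wh\Delta_i^\star\ge-\wh\M(i,i^\star)\ge\Delta_i^\star-2b_i$. For the upper estimate, let $j\ne i$. By \eqref{eq:key}, $b_j\le b_i+\M(i,j)_+/8$. Hence
\[
-\wh\M(i,j)\le-\M(i,j)+\M(i,j)_+/8+2b_i\le\Delta_i^\star+2b_i .
\]
The term $j=i$ is zero, so \eqref{eq:sdev} holds.

It follows that $|\wh\rho(i,j)-\rho(i,j)|\le2(b_i\vee b_j)\le(\rho(i,j)\vee\eps)/4$ for $j\neq i$. Both maps $x\mapsto x\pm(x\vee\eps)/4$ are increasing. Taking the minimum over $j$ gives $|\wh\gamma_i-\gamma_i|\le(\gamma_i\vee\eps)/4$. Thus $\gamma_i\le\eps$ implies $\wh\gamma_i\le5\eps/4$, and $\gamma_i>\eps$ implies $\wh\gamma_i\ge3\gamma_i/4$. This proves (a) and (b).

If all arms are settled, take $\eps=0$. For $i\notin S^\star$, \eqref{eq:star} and \eqref{eq:sdev} give $\wh\Delta_i^\star\ge3\gamma_i/4>0$, so $i$ is empirically dominated. For $i\in S^\star$ and $j\ne i$, \eqref{eq:key} gives $0<\gamma_i\vee\gamma_j\le\M(i,j)$. Then $\wh\M(i,j)\ge3\M(i,j)/4>0$, so $j$ does not empirically dominate $i$.
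\end{proof}

\section{UPPER BOUND ON THE PROBABILITY OF ERROR}\label{app:fb}

We allow general round budgets, since Theorem~\ref{thm:lb} needs them too.

\begin{lemma}\label{lem:fb}
Let $\delta\in(0,1)$, $k_r=2^{R-r}$ and $W_r=2k_r\,u_{k_r+1}\log(8k_r^2d/\delta)$. If $N_1\ge2^{15q}(W_1+G)$ and $N_r\ge2^{15q}W_r$ for $r\ge2$, then Algorithm~\ref{alg:fb} run with these budgets errs with probability at most $\delta$.
\end{lemma}

\begin{proof}
Note that $k_r+1\le m$ and $|A_r|\wedge m\le2k_r$. In round $r$, apply Lemma~\ref{lem:conc} with confidence parameter $\delta/(2k_r)$, ordering $A_r$ by increasing $\gamma_i$. These parameters sum to at most $\delta$. The assumptions on the budgets give
\begin{align*}
\beta(k)&\le(\sigma\wedge\Delta_{(k_r+1)})/32&&\text{for }k\le|A_r|\wedge m,\\
\beta(k)&\le(\sigma\wedge\Delta_{(k)})/32&&\text{for }r=1,\ k>m.
\end{align*}
The second line uses $m\,u_k(\ell(k)+\log(4k_1d/\delta))\le G+W_1$. In particular the lemma applies. Put $\eps_r=\gamma_{(k_r+1)}/2$ and recall that $\Delta_{(k)}\le2\gamma_{(k)}$. With probability at least $1-\delta$, in every round $r$ every active arm then has $e_i\le(\gamma_i\vee\eps_r)/8$. We work on this event.

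Suppose that the arms frozen before round $r$ are settled. Then the estimates in round $r$ are $\eps_r$-accurate. Let $i\in A_r\setminus A_{r+1}$. One of the $k_r+1$ arms in $A_{r+1}\cup\{i\}$, say $j$, has $\gamma_j\ge2\eps_r$. By Proposition~\ref{prop:stab}, $\wh\gamma_i\ge\wh\gamma_j\ge3\eps_r/2$, so $i$ is settled by part (a).

By induction, the final estimates are $\eps_R$-accurate. Since $\eps_R=\gamma_{(2)}/2<\gamma_{(1)}$, all arms are settled and the output is $S^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
Let $\delta$ be the stated bound, and assume $\delta<1$. Then $T=C(H_2R\log(md/\delta)+G)$. Since $8k_r^2\le m^5$, we have $W_r\le10H_2\log(md/\delta)$. So the budgets $T/2$ and $T/(2R)$ satisfy the conditions of Lemma~\ref{lem:fb}.
\end{proof}

\section{UPPER BOUND ON THE SAMPLE COMPLEXITY}\label{app:fc}

We prove Theorem~\ref{thm:fc}. In round $r$, apply Lemma~\ref{lem:conc} with confidence parameter $\delta/(2r^2)$, ordering $A_r$ by increasing $\gamma_i$. Its radii are exactly $\beta_r(k)\le\sigma2^{-r}$. We work on the event, of probability at least $1-\delta$, that they are valid in all rounds.

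Say that a round \emph{passes} if the condition tested in Algorithm~\ref{alg:fc} holds. When a round with $n_r>m$ passes, $\wh\gamma_{(m+1)}>10\beta_r(m)$, and so $n_{r+1}\le m$. Hence in every round either $A_r=[K]$ or $n_r\le m$.

\subsection{Proof of the correctness}

\begin{lemma}\label{lem:test}
Let $n_r=K>m$. If round $r$ passes, then $\gamma_{(k)}\ge8\beta_r(k)$ for all $k>m$. Conversely, if $\gamma_{(k)}\ge16\beta_r(k)$ for all $k>m$, then round $r$ passes.
\end{lemma}

\begin{proof}
Suppose that some $k>m$ has $\gamma_{(k)}<8\beta_r(k)$. Take the largest such $k$ and put $\eps=8\beta_r(k)$. The arms of rank above $k$ are settled, and the others have $e_i\le\eps/8$. So the estimates are $\eps$-accurate. The first $k$ arms have $\gamma_i<\eps$, hence $\wh\gamma_i\le10\beta_r(k)$ by Proposition~\ref{prop:stab}(a). The round does not pass.

Under the second hypothesis, the estimates are $8\beta_r(m)$-accurate. For $k>m$, each arm of rank at least $k$ then has $\wh\gamma_i\ge3\gamma_i/4\ge12\beta_r(k)$. Therefore $\wh\gamma_{(k)}>10\beta_r(k)$.
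\end{proof}

Consider a passing round $r$, put $\eps_r=8\beta_r(n_r\wedge m)$, and assume that all arms frozen earlier are settled. Then the estimates are $\eps_r$-accurate. This is immediate if $n_r\le m$, and follows from Lemma~\ref{lem:test} otherwise. By Proposition~\ref{prop:stab}(a), the arms frozen in round $r$ are settled. By induction all frozen arms are settled, so the output is $S^\star$ if the algorithm stops.

Moreover, Proposition~\ref{prop:stab}(b) shows that after a passing round,
\begin{equation}\label{eq:kept}
\Delta_i\le10\eps_r/3<32\sigma2^{-r}\qquad\text{for all }i\in A_{r+1}.
\end{equation}
If $32\sigma2^{-r}\le\Delta_{(1)}$, then round $r$ passes by Lemma~\ref{lem:test}, and $A_{r+1}=\emptyset$ by \eqref{eq:kept}. This proves the bound on the number of rounds.

\subsection{Counting the pulls}

Let $r_i=6+q^{-1}\log_2u_i$. It suffices to show that $\sum_rN_r\lesssim B+G$, where $B=\sum_{i\le m}u_i\log(4idr_i^2/\delta)$.

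\emph{Rounds with $n_r\le m$.} If $r\ge2$, then round $r-1$ passed, and \eqref{eq:kept} gives $\Delta_{(i)}<64\sigma2^{-r}$ for $i\le n_r$. So $i\le n_r$ implies $r\le r_i$, which also holds for $r=1$. Since $n\log n\le\sum_{i\le n}(1+\log i)$, these rounds cost at most
\[
\sum_{i\le m}\ \sum_{r\le r_i}2^{q(r+10)}\big(1+\log(4idr^2/\delta)\big)\lesssim B .
\]

\emph{Rounds with $n_r=K>m$.} These are the rounds $1,\dots,r_0$ for some $r_0$. Among them, $2^qN_r\le N_{r+1}\le2^{q+1}N_r$, so they cost at most $2N_{r_0}$. If $r_0=1$, then $N_1\lesssim m\ell(K)+m\log(4d/\delta)\le G+B$, because every $u_i\ge1$.

If $r_0\ge2$, then round $r=r_0-1$ did not pass. By Lemma~\ref{lem:test}, $\Delta_{(k)}<32\beta_r(k)$ for some $k>m$. This implies $r\le r_m$. Since $\beta_r(k)^q=2^{10q}\sigma^qm\,t_r(k)/N_r$, it also implies
\[
N_r\le2^{15q}m\,u_k\,t_r(k)\le2^{15q}\big(G+m\,u_m\log(4dr_m^2/\delta)\big)\le2^{15q}(G+B).
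\]
As $N_{r_0}\le2^{q+1}N_r$, the proof is complete.\qed

\section{CONCENTRATION RESULTS}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
If $n\le m$, list each arm once and let $\alpha_i$ be a coordinate vector.

Otherwise $m=\lceil h^{q/2}\rceil$, and we use the standard exchange argument (see Bhaskara et al., 2023). Work in the span of the features of $A$, of dimension $k\le h$. Among lists of length $b=2h$, with repetitions allowed, choose one that maximizes the determinant of $V=\sum_tx_{a_t}x_{a_t}^\top$. Put $P_{ij}=x_i^\top V^{-1}x_j$. Replacing $a_t$ by $i$ multiplies the determinant by $(1+P_{ii})(1-P_{a_ta_t})+P_{ia_t}^2$, which is therefore at most $1$. Summing over $t$ gives $(1+P_{ii})(b-k)+P_{ii}\le b$, so $P_{ii}\le1$.

The coefficients $\alpha_i(t)=P_{ia_t}$ represent $x_i$ and satisfy $\|\alpha_i\|_2^2=P_{ii}\le1$. By H\"older's inequality, $b\|\alpha_i\|_p^q\le b^{1+q/p-q/2}=(2h)^{q/2}\le2^{q/2}m$.
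\end{proof}

\paragraph{Norming sets}
On the span of the features of $A$, the map $\theta\mapsto\max_{i\in A}|x_i^\top\theta|$ is a norm. Its unit sphere has a $\frac12$-net with at most $5^h$ points. Choosing one maximizing arm for each net point gives a norming set.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the inequality of von Bahr and Esseen (1965): martingale differences $X_t$ satisfy $\bE|\sum_tX_t|^p\le2\sum_t\bE|X_t|^p$ for $p\in[1,2]$.

Fix $i$, $c$ and a level $L$. Each block has $D\ge N/(2bL)$ passes. Given the earlier blocks, the error of a block average has $p$-th moment at most $2\sigma^p\|\alpha_i\|_p^pD^{1-p}$. By Lemma~\ref{lem:design}, this is at most $r_L^p/32$. So the error exceeds $r_L$ with conditional probability at most $1/32$. The median errs by more than $r_L$ only if at least half of the blocks do, which has probability at most $2^L32^{-L/2}\le e^{-L}$.

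Call level $L$ \emph{valid} if $\mu_{i_k}(c)\in I_L(i_k,c)$ for all $c$ and all $k$ with $\ell(k)\le L/4$. If $L<4h$, there are at most $e^{L/4}$ such $k$. If $L\ge4h$, it suffices that the medians be within $r_L$ on $A'$, because the fit is then within $2r_L$ on $A'$ and within $4r_L$ on $A$. In that case $|A'|\le5^h\le e^{L/2}$. Either way, level $L$ is invalid with probability at most $de^{-L/2}$. Summing over powers of two, all levels $L\ge4\log(2d/\delta)$ are valid with probability at least $1-\delta$.

Assume this event and fix $k$. Let $t=\ell(k)+\log(2d/\delta)$, and let $L$ be the power of two in $[4t,8t)$. The condition $\beta(n)\le\sigma$ gives $N\ge16(n\wedge m)t\ge bL$, so level $L$ is computed. Every interval $I_{L'}(i_k,c)$ with $L'\ge L$ contains $\mu_{i_k}(c)$. Hence the output lies in $I_L(i_k,c)$, and its error is at most
\[
8r_L\le8\sqrt2\cdot64^{1/p}16^{1/q}\,\sigma\big((n\wedge m)t/N\big)^{1/q}\le\beta(k).\qedhere
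\]
\end{proof}

\section{LOWER BOUNDS}\label{app:lb}

Fix a profile $g$, and write $u_i=(\sigma/g_i)^q$, $H_1=H_1(g)$ and $h'=h-2$. We take $h$ larger than a constant that depends only on $p$. Consider an algorithm that, on all of $\mathcal C(g)$, returns $S^\star$ within $N$ pulls with probability at least $1-\delta$, where $\delta\le1/4$. By truncation, we may assume that it never makes more than $N$ pulls. To check that an instance lies in $\mathcal C(g)$, it is enough to check that each arm $i$ has gap at least $g_i$.

We use two-point laws as in Bubeck et al.\ (2013). For $|z|\le\sigma/8$, let
\[
\omega(z):=|2z/\sigma|^q\le1/16 .
\]
Let $\xi(z)$ equal $z/\omega(z)$ with probability $\omega(z)$ and $0$ otherwise, with $\xi(0)=0$. Then $\bE\xi(z)=z$ and $\bE|\xi(z)|^p\le(\sigma/2)^p$. Centering at most doubles an $L^p$ norm, so $\xi(z)$, and any mixture of such variables, has central $p$-th moment at most $\sigma^p$.

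Our features are nearly orthogonal, a device that Lattimore et al.\ (2020) used for misspecified models. A \emph{random sign vector} is a uniform element of $\{\pm1/\sqrt{h'}\}^{h'}$.

\subsection{The $m$ smallest gaps}

\begin{lemma}\label{lem:frameA}
There are unit vectors $v_2,\dots,v_m\in\bR^{h'}$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$ and $\sum_j|\langle v_i,v_j\rangle|^q\le C_1$ for all $i$, where $C_1\lesssim1$.
\end{lemma}

\begin{proof}
Draw $2m$ independent random sign vectors. By Khintchine's inequality, $\bE|\langle v_i,v_j\rangle|^q\le(q/h')^{q/2}$ for $i\ne j$. Call $i$ bad if $\sum_{j\ne i}|\langle v_i,v_j\rangle|^q>8m(q/h')^{q/2}$, or if $|\langle v_i,v_j\rangle|>1/4$ for some $j\ne i$. By Markov's and Hoeffding's inequalities, this has probability at most $1/4+4me^{-h'/32}\le1/2$. So some outcome has at least $m$ vectors that are not bad. Finally, $m(q/h')^{q/2}\lesssim1$.
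\end{proof}

\begin{proposition}\label{prop:A}
We have $N\gtrsim H_1\log(1/\delta)$. If $d\ge m^2$, then also $N\gtrsim H_1\log d$. Only stationary instances are needed.
\end{proposition}

\begin{proof}
Set $v_i=0$ for $i=1$ and for $i>m$. Take $x_1=0$ and $x_i=(g_i,1,v_i)$ for $i\ge2$. For $2\le j\le m$, define
\[
z_{ij}=4g_j\langle v_i,v_j\rangle,\qquad\Lambda_j=\sum_t\omega(z_{a_tj}).
\]
Every arm $i$ satisfies $\sum_ju_j\,\omega(z_{ij})\le8^qC_1$, so $\sum_ju_j\Lambda_j\le8^qC_1N$. Also $\sum_{j=2}^mu_j\ge H_1/2$, because $u_1=u_2$. Hence on any instance with these features, some $j$ has
\begin{equation}\label{eq:lam}
\bE\Lambda_j\le\lambda:=2\cdot8^qC_1N/H_1 .
\end{equation}

\emph{Dependence on $\delta$.} Here all columns of $\Theta$ are equal, so the gaps are those of best-arm identification. The base instance $\bP_0$ has column $(-1,0,0)$ and no noise. Its Pareto set is $\{1\}$ and its gaps are the $g_i$.

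Choose $j$ by \eqref{eq:lam} under $\bP_0$. The alternative has column $(-1,0,4g_jv_j)$, and arm $i$ returns its base mean plus $\xi(z_{ij})$, with the same draw in all coordinates. Arm $j$ now has mean $3g_j$, arm $1$ has mean $0$, and any other arm $i$ has mean at most $g_j-g_i$. So the alternative lies in $\mathcal C(g)$ and has Pareto set $\{j\}$.

With $\bP_0$-probability at least $1/2$, the output is $\{1\}$ and $\Lambda_j\le4\lambda$. Given the learner's randomization, the alternative reproduces the base run with probability $\prod_t(1-\omega(z_{a_tj}))\ge e^{-2\Lambda_j}$. Thus $\delta\ge e^{-8\lambda}/2$, which gives $\lambda\ge\log(1/\delta)/16$.

\emph{Dependence on $d$.} Partition $[d]$ into sets $D_2,\dots,D_m$, each of size at least $\lfloor d/m\rfloor\ge\sqrt d/2$. In the new base instance $\bP_0$, column $c\in D_j$ of $\Theta$ is $(-1,-g_j,0)$. The noise of arm $i$ in that coordinate is $z_{ij}-\xi(z_{ij})$, independently across coordinates. Arm $1$ exceeds each arm $i\ge2$ by at least $g_i$ in every coordinate. So the instance lies in $\mathcal C(g)$ and has Pareto set $\{1\}$.

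Choose $j$ by \eqref{eq:lam} under $\bP_0$. For $c\in D_j$, define $\bP_c$ by changing column $c$ to $(-1,-g_j,4g_jv_j)$ and removing the noise in that coordinate. Under $\bP_c$, every arm $i\notin\{1,j\}$ still has all coordinates at most $-g_i$, so $\Delta_i^\star\ge g_i$. Arm $j$ has mean $2g_j$ in coordinate $c$ and at most $-g_j$ elsewhere. So the Pareto set is $\{1,j\}$, and $\M(1,j)\wedge\M(j,1)\ge g_j$. For $i\notin\{1,j\}$ we have
\[
\M(1,i)\ge g_i,\qquad\M(j,i)\ge2g_j,\qquad\M(i,j)_++\Delta_i^\star\ge(g_j-g_i)+g_i=g_j,
\]
where the last bound uses a coordinate other than $c$. Hence $\Delta_1\ge g_1$ and $\Delta_j\ge g_j$, and $\bP_c$ lies in $\mathcal C(g)$.

Abort the algorithm just before any pull that would bring $\Lambda_j$ above $8\lambda$. Let $E$ be the event that it is not aborted and outputs $\{1\}$. Then $\bP_0(E)\ge5/8$ and $\bP_c(E)\le1/4$.

One observation under $\bP_c$ has the law of one under $\bP_0$ conditioned on $\xi=0$ in coordinate $c$. So the likelihood ratio of the stopped run is
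\[
L_c=\prod_t\frac{\mathbf 1\{\xi_{t,c}=0\}}{1-\omega(z_{a_tj})}\le e^{16\lambda}.
\]
By independence across coordinates, $L_c$ and $L_cL_{c'}$ for $c\ne c'$ are stopped $\bP_0$-martingales with mean one. The average $\bar L$ of the $L_c$ over $D_j$ therefore has mean one and variance at most $e^{16\lambda}/|D_j|$. Consequently
\[
1/4\ge\bE_0[\bar L\,\mathbf 1_E]\ge5/8-e^{8\lambda}|D_j|^{-1/2}.
\]
Since $d\ge h^2$ is large, this gives $\lambda\gtrsim\log d$.
\end{proof}

\subsection{The search term}

\begin{lemma}\label{lem:frameB}
If $h^2\le n\le e^{h'/16}$, there are unit vectors $v_1,\dots,v_n\in\bR^{h'}$ such that:
\begin{enumerate}
\item[(i)] $\langle v_i,v_j\rangle\le1/2$ for $i\ne j$;
\item[(ii)] for each unit vector $w$, at most $\sqrt n$ indices $j$ have $\langle w,v_j\rangle\ge\sqrt{8\log(n)/h'}$;
\item[(iii)] if $\log n\le\sqrt{h'}$, then $\|\sum_jc_jv_j\|_2\le8\|c\|_2$ whenever $c$ has at most $\log n$ nonzero entries.
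\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent random sign vectors. Property (i) fails with probability at most $n^2e^{-h'/8}/2\le1/2$. For a fixed unit $c\in\bR^n$, the coordinates $X$ of $\sqrt{h'}\sum_jc_jv_j$ are independent and $1$-sub-Gaussian, so $\bE e^{X^2/4}\le\sqrt2$. Hence
\begin{equation}\label{eq:chi}
\bP\Big(h'\big\|\textstyle\sum_jc_jv_j\big\|_2^2\ge y\Big)\le2^{h'/2}e^{-y/4}.
\end{equation}
If (ii) fails, then the normalized indicator of some set of size $k=\lceil\sqrt n\rceil\ge h$ satisfies the event in \eqref{eq:chi} with $y=8k\log n$. This has probability at most $n^k2^{h'/2}n^{-2k}\le1/8$.

For (iii), take a $\frac12$-net of the unit sphere on each support of size $\lfloor\log n\rfloor$. This needs at most $(5n)^{\log n}\le e^{2h'}$ points in total. By \eqref{eq:chi} with $y=16h'$, with probability at least $7/8$ each of them is mapped to a vector of norm at most $4$. This implies (iii).
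\end{proof}

\begin{proposition}\label{prop:B}
Let $\chi=4q+2$ and $h^{8\chi}\le i\le K$. Then $N\gtrsim m\,u_i\,\ell(i)$. Stationary instances alone force $N\gtrsim m\,u_i\,(\sqrt h\wedge\log i)$.
\end{proposition}

\begin{proof}
Take $n=i\wedge\lfloor e^{h'/16}\rfloor$ in the general case and $n=i\wedge\lfloor e^{\sqrt{h'}}\rfloor$ in the stationary case. Then $h^{8\chi}\le n\le e^{h'/16}$, and it suffices to prove $N\gtrsim h^{q/2}u_i\log n$.

\emph{Step 1: means.} With the vectors of Lemma~\ref{lem:frameB}, let $x_j=(0,0,v_j)$ for $j\le n$ and $x_j=(g_j,0,0)$ for $j>n$. Put $b=2g_i\le\sigma/16$. In instance $J\in[n]$, every column of $\Theta$ is $(-1,0,\theta_J)$, where $\theta_J=bv_J$. By (i), this instance lies in $\mathcal C(g)$ and has Pareto set $\{J\}$.

All coordinates of an observation will be equal. The arms $j>n$ are noiseless and do not depend on $J$. We may therefore assume that the algorithm makes exactly $N$ pulls, all in $[n]$.

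\emph{Step 2: symbols.} Let
\[
s=64b\sqrt{\chi/h'}\le b,\qquad\omega_0=\omega(s)\asymp\frac1{u_ih^{q/2}},\qquad C_2=8^{q+1}.
\]
For large $h$ we have $C_2\omega_0\le1/8$. For $|z|\le b$, define a law $P_z$ on integer \emph{symbols} as follows. Round $z/s$ up or down at random to an integer $\kappa$ with mean $z/s$. Output $\kappa$ with probability $\omega(s\kappa)=\omega_0|\kappa|^q$, and output $0$ otherwise.

Let $\varphi(0)=0$ and $\varphi(k)=sk/\omega(sk)$ for $k\neq0$. The map $\varphi$ is injective. If $k\sim P_z$, then $\varphi(k)$ is a mixture of the variables $\xi(s\kappa)$. So it has mean $z$ and central $p$-th moment at most $\sigma^p$. Write $k^\circ=\operatorname{sign}(k)(|k|-1)$, with $0^\circ=0$. Whenever $k\ne0$ and $P_z(k)>0$,
\begin{equation}\label{eq:sym}
|z/s-k|<1,\qquad k^\circ z\ge s(k^\circ)^2,\qquad P_z(k)\le\omega_0|k|^q,\qquad|k|\le\lceil b/s\rceil\le h .
\end{equation}

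\emph{Step 3: noise.} In the stationary case, draw $k_t\sim P_z$ with $z=\langle v_{a_t},\theta_J\rangle$ and return $\varphi(k_t)$. Call $t$ \emph{marked} if it is the first time that arm $a_t$ gives a nonzero symbol.

In the general case, call $t$ marked whenever $k_t\ne0$. In both cases, set
\[
w_t=s\sum_{\text{marked }t'\le t}k_{t'}^\circ v_{a_{t'}},\qquad V_t=\sum_{\text{marked }t'\le t}(k_{t'}^\circ)^2 .
\]
In the general case, draw $k_t\sim P_z$ with $z=\langle v_{a_t},\theta_J-w_{t-1}\rangle$ and return $\langle v_{a_t},w_{t-1}\rangle+\varphi(k_t)$. As in the classical analysis of the perceptron, \eqref{eq:sym} gives by induction
\begin{equation}\label{eq:perc}
\|\theta_J-w_t\|_2^2\le b^2-s^2V_t .
\end{equation}
In particular $|z|\le b$ at all times. Both constructions are thus well defined and satisfy \eqref{eq:noise}.

Let $v=\log(n)/(8\chi)$. Stop the run at the first time $t$ with $V_t\ge v$, which we call a \emph{crossing}, or at time $N$ if there is none. We claim that at a crossing, $w_t\neq0$ and
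\begin{equation}\label{eq:cap}
\Big\langle\frac{w_t}{\|w_t\|_2},v_J\Big\rangle\ge\frac{s\sqrt v}{8b}=\sqrt{\frac{8\log n}{h'}} .
\end{equation}
In the general case, \eqref{eq:perc} gives $2\langle w_t,\theta_J\rangle\ge\|w_t\|_2^2+s^2V_t\ge2s\sqrt{V_t}\,\|w_t\|_2$, which implies the claim. In the stationary case, \eqref{eq:sym} gives $\langle w_t,\theta_J\rangle\ge s^2V_t$. The marked arms are distinct, and at most $v+1\le\log n$ of them have $k^\circ\ne0$. So (iii) gives $\|w_t\|_2\le8s\sqrt{V_t}$, and the claim follows again.

\emph{Step 4: a reference law.} Fix the learner's randomization. The pulls are then functions of the past symbols, and these functions do not depend on $J$. We build a law $Q$ on transcripts that does not depend on $J$ either. Let $Q_0$ give mass $C_2\omega_0/k^2$ to each $k$ with $1\le|k|\le\lceil b/s\rceil$, and the remaining mass, at least $1-4C_2\omega_0$, to $0$. In the general case, the transcript is the sequence of symbols, and $Q$ draws each of them from $Q_0$.

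In the stationary case, let $\tilde P_z$ be obtained from $P_z$ by rounding the mass of each nonzero symbol up to a multiple of $\omega_0$, and taking the added mass from $0$. At most two symbols are affected and $P_z(0)\ge1/2$, so $P_z\le\tilde P_z/(1-4\omega_0)$ pointwise. Define
\[
\mathcal L_k=\{\tilde P_z:|z|\le b,\ |z/s-k|<1\},\qquad1\le|k|\le\lceil b/s\rceil .
\]
A law in $\mathcal L_k$ is determined by its masses at the nonzero elements of $\{k-1,k,k+1\}$. Each of these masses takes at most $2(2|k|)^q$ values. Hence $1\le|\mathcal L_k|\le C_2|k|^{3q}$.

Under instance $J$, at each marked time we append to the transcript the law $\tilde P_z$ of the pulled arm. The learner does not see it. Under $Q$, each arm draws from $Q_0$ until it gives a nonzero symbol $k$. A uniform element of $\mathcal L_k$ is then appended, and the arm draws from that law afterwards.

In both cases, compare the law $\bP_J$ of instance $J$ with $Q$ one step at a time. A marked step with symbol $k$ has likelihood ratio at most
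\[
\frac{\omega_0|k|^q\cdot C_2|k|^{3q}}{C_2\omega_0/k^2}=|k|^\chi\le e^{\chi(k^\circ)^2}\wedge h^\chi .
\]
An unmarked step has ratio at most $(1-4C_2\omega_0)^{-1}\le e^{8C_2\omega_0}$. Before the last step of a stopped transcript $\pi$ we have $V_t<v$. Using the bound $h^\chi$ for the last step only, we get
\begin{equation}\label{eq:lr}
\bP_J(\pi)\le e^{8C_2\omega_0N}e^{\chi v}h^\chi\,Q(\pi)\le e^{8C_2\omega_0N}n^{1/4}\,Q(\pi).
\end{equation}

\emph{Step 5: counting.} If $\pi$ ends with a crossing, let $\mathcal J(\pi)=\{J:\bP_J(\pi)>0\}$. The vector $w_t$ is a function of $\pi$, so \eqref{eq:cap} and (ii) give $|\mathcal J(\pi)|\le\sqrt n$. Otherwise $\pi$ is a complete run, and we let $\mathcal J(\pi)$ be the set of $J\in[n]$ for which the output is $\{J\}$. This set has at most one element.

Success on instance $J$ implies $J\in\mathcal J(\pi)$. By \eqref{eq:lr}, the success probability averaged over $J$ is at most
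\[
\frac1n\sum_\pi\sum_{J\in\mathcal J(\pi)}\bP_J(\pi)\le n^{-1/4}e^{8C_2\omega_0N}.
\]
The bound remains true after averaging over the learner's randomization, and that average is at least $3/4$. Hence $N\gtrsim\omega_0^{-1}\log n\gtrsim h^{q/2}u_i\log n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lbfb} and~\ref{thm:lb}}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Since $\delta\le1/h$, we have $\log m\lesssim\log h\le\log(1/\delta)$.

For the upper bound, run Algorithm~\ref{alg:fb} with the smallest budgets allowed by Lemma~\ref{lem:fb}, computed from $g$. These budgets are sufficient on all of $\mathcal C(g)$. The intervals $(k_r/2,k_r]$ are disjoint, and each contains at least $k_r/2$ indices $i$, all with $u_i\ge u_{k_r+1}$. Thus $\sum_rk_ru_{k_r+1}\le2H_1$, and the total budget is $\lesssim H_1\log(d/\delta)+G(g)$.

For the lower bound, Proposition~\ref{prop:A} gives $N\gtrsim H_1\log(d/\delta)$, because $\log d\lesssim\log(1/\delta)$ when $d<m^2$. If $K>m$, let $i$ attain the maximum in $G(g)$. If $i<h^{8\chi}$, then $G(g)\le8\chi H_1\log h\lesssim H_1\log(1/\delta)$. Otherwise Proposition~\ref{prop:B} gives $N\gtrsim G(g)$. When $\log K\le\sqrt h$, we have $\sqrt h\wedge\log i=\ell(i)$, so its stationary version is enough.
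\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbfb}]
The upper bound follows from Theorem~\ref{thm:fb}, inequality \eqref{eq:G} and $\log m\lesssim\log(1/\delta)$.

For the lower bound, define $g$ by $(\sigma/g_i)^q=H/((i\vee2)\wedge m)$. This is a profile because $H\ge32^qm$, and every instance of $\mathcal C(g)$ has $H_2\le H$. We have $H_1(g)\gtrsim H\log m$. If $K>m$, then $G(g)=H\ell(K)$. If $K=m$, then $\ell(K)\le\log m$. In both cases Theorem~\ref{thm:lb} gives the result.
\end{proof}

\end{document}
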